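\documentclass[a4paper,12pt]{article}
\usepackage{latexsym}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sep}{{\rm Sep}}
\newcommand{\qed}{\hfill $\Box$ \protect\bigskip \par}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{satz}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{algo}[lemma]{Algorithm}
\newtheorem{defi}[lemma]{Definition}

\begin{document}
\title{Relaxation, Recursive Rescaling and a Strongly Quasi--Polynomial Algorithm for the Linear Feasibility Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of solving $n$ linear inequalities with real coefficients by a number of arithmetic operations which does not depend on the coefficients. We combine a relaxation method with a recursive rule for the choice of rescalings. We then show that the logarithms of the subdeterminants which the algorithm meets can be replaced by integers of polynomial length. The result is a deterministic algorithm for linear feasibility and linear optimization with $n^{O(\log n)}$ arithmetic operations and comparisons. For rational data it works in polynomial space. The best earlier bounds of this kind known to us are subexponential for randomized and exponential for deterministic algorithms.
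\end{abstract}

\section{Introduction}
An instance of the {\em linear feasibility problem} F consists of vectors $a_1,\dots,a_n\in\R^d$ and real numbers $b_1,\dots,b_n$. We have to decide whether the system
\begin{equation}\label{F}
a_i^Tx\ge b_i,\quad i=1,\dots,n
\end{equation}
has a solution, and to produce one if it has. After a Gaussian elimination we may assume $d\le n$. By duality, a linear optimization problem with $n$ constraints is an instance of F with $O(n)$ constraints.

By an {\em operation} we mean an addition, subtraction, multiplication, division or comparison of real numbers. Roots, logarithms and the floor function are not available. For integral data of size $L$ the ellipsoid method and the interior point methods need $n^{O(1)}L$ operations, see \cite{GLS} for the background. Whether $n^{O(1)}$ operations suffice for all real data is the ninth problem of {\sc Smale} \cite{S}.

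The answer is known to be positive for important classes of instances, see {\sc Tardos} \cite{T}, {\sc Vavasis} and {\sc Ye} \cite{VY} and, for recent results, \cite{DHNV}, \cite{DKNOV}. On the other hand, path following interior point methods can need exponentially many steps even for Markov decision processes \cite{MDP}. For general instances the best bounds known to us which are independent of the data come from the randomized pivot rules of {\sc Kalai} \cite{K} and of {\sc Matou\v{s}ek}, {\sc Sharir} and {\sc Welzl} \cite{MSW}. They give an expected number of $O(d^2n)+2^{O(\sqrt{d\log d})}$ operations, and $2^{O(\sqrt d)}$ for $n=O(d)$ \cite{HZ}. The deterministic bounds are exponential, see {\sc Chan} \cite{Cha}.

Our starting point is the paper \cite{B} of {\sc Betke}. He showed that a weak estimate for a relaxation method, namely an error $t^{-1/2}$ after $t$ steps, leads to a polynomial algorithm if the problem is rescaled from time to time. His algorithm and those of \cite{DV}, \cite{Chu}, \cite{DVZ} follow one pattern.

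\begin{algo}\label{proto}
\begin{enumerate}
\item Perform $n^{O(1)}$ relaxation steps in the current scaling.
\item Use the outcome to choose a new scaling and go to step 1.
\end{enumerate}
\end{algo}

{\sc Betke} hoped that his approach might lead to a strongly polynomial algorithm. His candidate was the relaxation method without rescaling. It is a variant of {\sc Wolfe}'s method, for which exponential examples are now known \cite{DM}. We keep the weak estimate and change step 2 instead.

Our main result, Theorem \ref{main}, is that {\em F can be solved deterministically with $n^{O(\log n)}$ operations for arbitrary real data}. For integral data this is possible in polynomial space, and for every fixed $\epsilon>0$ there is also a polynomial algorithm with $n^{O(1)}L^{\epsilon}$ operations (Theorem \ref{bits}). The bound is not polynomial in $n$, so {\sc Smale}'s problem itself remains open.

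The proof has two parts. The first is a recursion which explores scaling factors up to $2^{2^h}$ with $(h+n)^{O(\log n)}$ rescalings. Its design comes from games on graphs. The idea of making many calls of reduced precision and only one of full precision is due to {\sc Parys} \cite{P}. The form used here, with two sweeps, one call at the point reached and a change of weights, follows our recollection of the quasi--polynomial algorithm for mean payoff games in \cite{O}. We claim no originality for this design. As we could not compare with that text, we prove all we need. Connections between these games and linear inequalities were found in \cite{AGG}, \cite{ABGJ}; in \cite{ABGJ} algorithms for inequalities are used to solve games. Our observation is that relaxation allows one to go in the opposite direction.

The second part removes the dependence on the data. For games this can be done by the rounding method of {\sc Frank} and {\sc Tardos} \cite{FT}. In our case the numbers to be rounded are logarithms of subdeterminants. There are exponentially many of them and they are not known in advance. We show that, up to a small error, they are generated by $O(n^3)$ of them, and that generators can be collected while the algorithm runs.

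Section 2 contains the relaxation method and the recursion. In section 3 we obtain the algorithm for real data. Section 4 supplies the linear algebra and deals with the size of the numbers.

\section{Algorithms}
We first pass to a homogeneous problem in the space of slacks. Let $I=\{1,\dots,n\}$, $n\ge2$. For $Q\subset I$ we write $\one_Q$ for the indicator vector of $Q$, and $\mu(Q)=\sum_{i\in Q}\mu_i$ for $\mu\in\R^n$. The unit vectors are $e_1,\dots,e_n$. Logarithms are to the base 2, and $\log0=-\infty$.

For a linear subspace $V\subset\R^n$ let $V_+=\{u\in V\mid u\ge0\}$ and
$$
S(V)=\{i\in I\mid u_i>0\text{ for some }u\in V_+\}.
$$
Some vector of $V_+$ has support exactly $S(V)$. By a theorem of {\sc Tucker} \cite{Tu},
\begin{equation}\label{tucker}
S(V^\perp)=I\setminus S(V).
\end{equation}
An instance of the {\em support problem} F' is a real $k\times n$ matrix $M$ of rank $k$. We have to find $S(V)$, where $V$ is the row space of $M$.

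\begin{prop}\label{reduce}
An instance of F can be solved by $n^{O(1)}$ operations and $n+1$ instances of F' with at most $2n+1$ coordinates.
\end{prop}
Proof. The system (\ref{F}) is solvable if and only if $n+1\in S(V)$ for
$$
V=\{(a_1^Tx-b_1t,\dots,a_n^Tx-b_nt,t)\mid x\in\R^d,\ t\in\R\}.
$$
If it is solvable, then for $i=1,\dots,n$ in turn we add the inequality $a_i^Tx\le b_i$, provided that the system remains solvable. Let $E$ be the affine space defined by the equations thus obtained. It contains feasible points, and at none of them is a further constraint tight. So the feasible points form an open and closed subset of $E$, and every point of $E$ solves (\ref{F}). \qed

For $z\in\R^n$ we define the {\em rescaled subspace}
$$
V_z=\{(2^{-z_j}u_j)_{j\in I}\mid u\in V\},\quad\text{so that}\quad
(V_z)^\perp=\{(2^{z_j}v_j)_{j\in I}\mid v\in V^\perp\}.
$$
This is the rescaling of {\sc Chubanov} \cite{Chu}. In the original variables a change of one $z_j$ is a dilation orthogonal to the $j$--th constraint, as in \cite{B}.

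\begin{defi}
A vector $c\in\R^n$ is {\em $\eta$--positive at $i$}, if $c_i>0$ and $c_j\ge-\eta c_i$ for all $j$.
\end{defi}

By (\ref{tucker}), for each $i$ either $V$ or $V^\perp$ contains a vector which is $0$--positive at $i$. For $\eta>0$ such a vector can be found by relaxation. We use the perceptron form of the method, since it only adds vectors. Let $1/\eta$ be a positive integer and let $\Pi$ be the orthogonal projection on $V$.

\begin{algo}\label{relax}
\begin{enumerate}
\item Let $f=0$.
\item Repeat $24\eta^{-4}$ times: Let $c=\Pi f$. If $c_j+\eta c_i>1$ for all $j$, return $c$. Otherwise choose a $j$ which violates this inequality and add $e_j+\eta e_i$ to $f$.
\item Return $c=f-\Pi f$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{relaxlem}
With $(n/\eta)^{O(1)}$ operations Algorithm \ref{relax} finds a vector $c\in V\cup V^\perp$ which is $\eta$--positive at $i$ and satisfies $\|c\|\le24\eta^{-2}c_i$.
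\end{lemma}
Proof. An addition increases $\|\Pi f\|^2$ by $2(c_j+\eta c_i)+\|\Pi(e_j+\eta e_i)\|^2\le6$. Hence always $\|\Pi f\|\le12\eta^{-2}$. If the algorithm stops in step 2, then $c\in V$, $c_i>1/2$ and $c_j>-\eta c_i$, which gives the assertion. In step 3 we have $f\ge0$, $f_i\ge24\eta^{-3}$ and $\|f\|\le48\eta^{-4}$. So $c\in V^\perp$ satisfies $c_i\ge12\eta^{-3}$, $c_j\ge-12\eta^{-2}$ and $\|c\|\le48\eta^{-4}$. \qed

The information gained in this way is best expressed on a logarithmic scale.

\begin{defi}\label{profile}
A {\em profile} is a vector $x\in(\R\cup\{-\infty\})^n$ with at least one finite coordinate. For $r>0$ its {\em top of depth $r$} is
$$
T(x,r)=\{i\in I\mid x_i>\max x-r\}.
$$
Suppose that an algorithm puts {\em questions} $z\in\Z^n$ and receives for each an {\em answer} $P\subset I$. A profile $x$ is {\em primal} for a run of the algorithm, if $T(x-z,1)\subset P$ for every question $z$ of the run and its answer $P$. A profile $y$ is {\em dual}, if always $T(y+z,1)\cap P=\emptyset$.
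\end{defi}

\begin{lemma}\label{answer}
Let each question $z$ be answered as follows. Apply Algorithm \ref{relax} with $\eta=1/(2n)$ to $V_z$ and every $i$, and let $P$ be the set of those $i$ for which the vector found lies in $V_z$. Then $(\log u_j)_j$ is primal for every nonzero $u\in V_+$, and $(\log v_j)_j$ is dual for every nonzero $v\in(V^\perp)_+$.
\end{lemma}
Proof. Let $i\notin P$, let $c\in(V_z)^\perp$ be the vector found, and put $\tilde u_j=2^{-z_j}u_j$. From $c^T\tilde u=0$ we get $\tilde u_i\le\eta\sum_{j\ne i}\tilde u_j\le\frac12\max\tilde u$. Thus $i\notin T(\log u-z,1)$. The dual case is symmetric. \qed

In the recursion we use nothing but Definition \ref{profile}. We note that if the coordinates of $w\in\R^n$ lie in an interval of length $\ell$, then
\begin{equation}\label{shift}
T(x+w,r)\subset T(x,r+\ell).
\end{equation}
The next lemma describes what happens to a profile when some coordinates are moved by a fixed step.

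\begin{lemma}\label{step}
Let $x$ be a profile, $s>0$ and $Q\subset I$.
\begin{enumerate}
\item[(a)] If $T(x,s)\subset Q$ and $x'=x-s\one_Q$, then $\max x'=\max x-s$ and $T(x,s)\subset T(x',s)$.
\item[(b)] If $T(x,s)\cap Q=\emptyset$, then $\max(x+s\one_Q)=\max x$.
\item[(c)] Let $\mu\in\R^n$ be positive, $x^0=x$ and $x^{t+1}=x^t+s\one_{Q_t}$ for $0\le t<N$. Suppose that $T(x^t,s)\cap Q_t=\emptyset$ whenever $\mu(T(x^t,15s))\le4/5$. Then
$$
\max x^N=\max x\quad\text{or}\quad\mu(T(x^N,16s))>4/5 .
$$
\end{enumerate}
\end{lemma}
Proof. The coordinates outside $T(x,s)$ are at most $\max x-s$. This gives (a) and (b). In (c) assume that the maximum changes, and let the step from $t$ to $t+1$ be the last in which it does. By (b) and the hypothesis, $\mu(T(x^t,15s))>4/5$. As $\max x^N\le\max x^t+s$ and $x^N\ge x^t$, we have $T(x^t,15s)\subset T(x^N,16s)$. \qed

An answer separates the primal from the dual tops of depth 1. We want to separate the tops of a large depth $r$. Step 2 below does this with $2r$ questions, which is the usual cost of a rescaling algorithm. To do better we introduce positive weight vectors $\mu,\nu\in\R^n$ and ask for separation only of those profiles which have little weight near their top. The depth $r$ is always a power of 2, and $z\in\Z^n$.

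\begin{algo}\label{sep}
$\Sep(z,r,\mu,\nu)$:
\begin{enumerate}
\item If $\mu_i\nu_i>1$ for all $i$, return $\{i\mid\mu_i\le1\}$.
\item If $r<512$, let $z'=z$ and repeat $2r$ times: put the question $z'$, receive $P$ and add $\one_P$ to $z'$. Then return $\{i\mid z'_i-z_i\ge r\}$.
\item Let $z'=z$ and repeat $1024$ times:
$$
P=\Sep(z',\tfrac r{512},\tfrac54\mu,\nu),\qquad z':=z'-\tfrac r{512}\one_{I\setminus P}.
$$
\item Let $z''=z'$ and repeat $128$ times:
$$
P=\Sep(z'',\tfrac r{32},\mu,\tfrac54\nu),\qquad z'':=z''+\tfrac r{32}\one_{P}.
$$
\item Let $P^*=\Sep(z'',\frac r2,\mu,\nu)$.
\item Let $(\mu'_i,\nu'_i)=(\mu_i/2,3\nu_i)$ for $i\in P^*$ and $(\mu'_i,\nu'_i)=(3\mu_i,\nu_i/2)$ for $i\notin P^*$. Let $P^\circ=\Sep(z,r,\mu',\nu')$.
\item Let $G=\{i\mid z_i-z'_i<r\}$ and $G'=\{i\mid z''_i-z'_i<r\}$. Return $G\cup(P^\circ\setminus G')$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{count}
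Let $r=2^h$ and let $p\ge0$ be the least integer with $(5/4)^p\mu_i\nu_i>1$ for all $i$. Then Algorithm \ref{sep} terminates after at most
$$
(h+1)(p+1)\,1153^{\,p}\binom{h+p}{p}
$$
calls of $\Sep$. Every question differs from $z$ by at most $8r$ in each coordinate.
\end{lemma}
Proof. The call in step 5 keeps $p$ and lowers $h$. The $1153$ calls in steps 3, 4 and 6 multiply all products $\mu_i\nu_i$ by $5/4$ or $3/2$. So they lower $p$, and they do not raise $h$. No further calls are made if $p=0$ or $h<9$. Every call is therefore described by a word with $h'\le h$ letters of one kind and $p'\le p$ letters of $1153$ other kinds. For given $h',p'$ there are $\binom{h'+p'}{p'}1153^{p'}$ such words.

The last assertion follows by induction. The calls in steps 3 to 5 have depth at most $r/2$ and are made within distance $4r$ of $z$, and the call in step 6 is made at $z$. \qed

We say that a primal profile $x$ is {\em light} for the call $\Sep(z,r,\mu,\nu)$, if $\mu(T(x-z,15r))\le1$. A dual profile $y$ is {\em light}, if $\nu(T(y+z,15r))\le1$.

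\begin{lemma}\label{correct}
The set returned by $\Sep(z,r,\mu,\nu)$ contains $T(x-z,r)$ for every light primal profile $x$. It is disjoint from $T(y+z,r)$ for every light dual profile $y$.
\end{lemma}
Proof. We use induction on $h+p$. Suppose that the algorithm stops in step 1. For $i\in T(x-z,r)$ we have $\mu_i\le1$. For $i\in T(y+z,r)$ we have $\nu_i\le1$ and hence $\mu_i>1$.

Suppose that it stops in step 2. By Lemma \ref{step} (a), (b) the maximum of $x-z'$ falls by $2r$ in total, while that of $y+z'$ does not change. So $z'_i-z_i>r$ on $T(x-z,r)$ and $z'_i-z_i<r$ on $T(y+z,r)$.

In the remaining case let $z',z''$ denote the final values. Each call in steps 3 to 5 is made at a point $\bar z$ with $\bar z-z\in[-2r,4r]^n$ and has a depth $s\le r/2$. Since $15s+6r\le15r$, (\ref{shift}) gives
\begin{equation}\label{window}
T(x-\bar z,15s)\subset T(x-z,15r),\qquad T(y+\bar z,15s)\subset T(y+z,15r).
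\end{equation}
Thus $x$ is light for all calls in steps 4 and 5, and $y$ is light for all calls in steps 3 and 5.

{\em The primal profile.} Let $i\in T(x-z,r)$. By (\ref{shift}), $i\in T(x-z',3r)$. By induction Lemma \ref{step} (a) applies to every round of step 4. Hence $\max(x-z'')=\max(x-z')-4r$. It follows that $z''_i-z'_i>r$, that is $i\notin G'$. So it is enough to show $i\in G\cup P^\circ$.

The calls in step 3 have the weights $\frac54\mu$. By induction the hypothesis of Lemma \ref{step} (c) holds for the profiles $x-\bar z$ of this step, with $s=r/512$ and $Q_t=I\setminus P$. If $\max(x-z')=\max(x-z)$, then $z_i-z'_i<r$ and $i\in G$.

Otherwise $H=T(x-z',r/32)$ has $\mu(H)>4/5$. By the inclusion in Lemma \ref{step} (a), $H$ stays in the top of depth $r/32$ throughout step 4. So $H\subset T(x-z'',r/2)$. By induction $H\subset P^*$, and by (\ref{window}) $H\subset T(x-z,15r)$. Therefore
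$$
\mu'(T(x-z,15r))\le3\,\mu(T(x-z,15r))-\tfrac52\,\mu(H)<3-2=1 .
$$
Thus $x$ is light for the call in step 6, and $i\in P^\circ$.

{\em The dual profile.} Let $i\in T(y+z,r)$. Lemma \ref{step} (a) applies to every round of step 3, so $\max(y+z')=\max(y+z)-2r$. Hence $z_i-z'_i>r$, that is $i\notin G$. As $z_i-z'_i\le2r$, we also have $i\in T(y+z',r)$. It remains to show that $i\in G'$ or $i\notin P^\circ$.

Lemma \ref{step} (c) applies to the profiles $y+\bar z$ of step 4, with the weights $\nu$, $s=r/32$ and $Q_t=P$. If $\max(y+z'')=\max(y+z')$, then $z''_i-z'_i<r$ and $i\in G'$.

Otherwise $H'=T(y+z'',r/2)$ has $\nu(H')>4/5$. By induction $H'\cap P^*=\emptyset$, and by (\ref{window}) $H'\subset T(y+z,15r)$. As above $\nu'(T(y+z,15r))<1$. So $y$ is light for the call in step 6, and $i\notin P^\circ$. \qed

By the {\em search of height $h$} we mean the call $\Sep(0,2^h,\mu,\nu)$ with all $\mu_i=\nu_i=1/n$. Here all primal and dual profiles are light, and $p\le1+7\log n$. Lemmas \ref{count} and \ref{correct} give

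\begin{prop}\label{search}
The search of height $h$ makes $n^{O(1)}(h+1)\binom{h+p}{p}$ calls and questions, where $p=O(\log n)$. Suppose that the finite coordinates of a profile differ by less than $2^h$. If the profile is primal, their indices all belong to the set returned. If it is dual, none of them does.
\end{prop}

Let $\sigma(V)\ge1$ be the least number such that $V_+$ and $(V^\perp)_+$ each contain a vector of maximal support whose positive coordinates differ by factors of at most $\sigma(V)$.

\begin{satz}\label{weak}
If $2^h>\log\sigma(V)$, then the search of height $h$ with the answers of Lemma \ref{answer} returns $S(V)$. It needs $n^{O(1)}(h+1)^2\binom{h+p}{p}$ operations.
\end{satz}
Proof. By Lemma \ref{answer} and Proposition \ref{search} the set returned contains $S(V)$ and is disjoint from $S(V^\perp)$. By (\ref{tucker}) it equals $S(V)$. Since $|z_j|\le2^{h+3}$ for all questions, the factors $2^{z_j}$ are obtained by repeated squaring with $O(h+1)$ operations each. \qed

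\section{A strongly quasi--polynomial algorithm}
The height in Theorem \ref{weak} is about $\log\log\sigma(V)$, and this is not bounded in terms of $n$. We shall run a search of height $n^{O(1)}$ in a compressed logarithmic scale and translate each question into a rescaling of $V$. To construct this scale we need answers whose certificates come from a finite set.

A nonzero vector of a subspace is {\em elementary}, if its support is minimal. If $g$ is an elementary vector of $V$ or of $V^\perp$ and $g_i,g_j\ne0$, then by Cramer's rule $|g_j/g_i|$ is the absolute value of a quotient of two nonzero $k\times k$ minors of $M$. We call such a number a {\em minor ratio}. For the role of these ratios in linear optimization see \cite{DHNV}.

All minors are polynomials in at most $n^2$ entries. So their orders of magnitude cannot be independent. The following lemma makes this precise by the pigeonhole argument known from {\sc Siegel}'s lemma. From now on
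$$
m=8n^3 .
$$

\begin{lemma}\label{scales}
Let $w_1,\dots,w_m$ be logarithms of minor ratios of $M$. Then there are an index $l$ and $\epsilon_1,\dots,\epsilon_{l-1}\in\{0,\pm1\}$ with
$$
\Bigl|w_l-\sum_{j<l}\epsilon_jw_j\Bigr|\le m .
$$
\end{lemma}
Proof. Write $2^{w_l}=|A_l(M)/B_l(M)|$, where $A_l,B_l$ are minors of a $k\times n$ matrix of indeterminates. For $J\subset\{1,\dots,m\}$ let
$$
F_J=\prod_{l\in J}A_l\prod_{l\notin J}B_l .
$$
These $2^m$ polynomials have degree at most $m$ in each variable, and their coefficients are integers of absolute value at most $n^{nm}$. The sum over any family of sets $J$ has coefficients of absolute value at most $2^mn^{nm}$. So the logarithm of the number of different sums is at most
$$
(m+1)^{n^2}(m+2+nm\log n)<2^{4n^3}\,2^{4n^3}=2^m .
$$
Here we used $m+1\le2^{4n}$ and $m+2+nm\log n\le16n^5<2^{4n^3}$. As there are $2^{2^m}$ families, two of them have the same sum. Hence $\sum_J\delta_JF_J=0$ with $\delta_J\in\{0,\pm1\}$ not all zero.

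We evaluate this identity at $M$ and divide by $\prod_lB_l(M)$. We obtain a vanishing sum of at most $2^m$ nonzero terms $\pm2^{w(J)}$, where $w(J)=\sum_{l\in J}w_l$. In absolute value the largest term is at most $2^m$ times the second largest. So $|w(J)-w(J')|\le m$ for some $J\ne J'$. We take for $l$ the largest element of the symmetric difference of $J$ and $J'$. \qed

We cannot compute logarithms, but we can calculate with them. By a {\em form} we mean an expression $\sum_l\gamma_l\log\xi_l$ with $n^{O(1)}$ terms, known positive numbers $\xi_l$, and rational $\gamma_l$ of $n^{O(1)}$ binary digits. A form is stored by its coefficients. To find its sign we clear denominators and compare a product of powers of the $\xi_l$ with 1. By repeated squaring this takes $n^{O(1)}$ operations. Calculations with rational numbers of $n^{O(1)}$ digits are done digit by digit.

The compressed scale is obtained from the decomposition of {\sc Frank} and {\sc Tardos} \cite{FT}. It rests on the following result of \cite{LLL}, see also \cite{GLS}, Section 5.3. For rational $\alpha_1,\dots,\alpha_t$ and $0<\epsilon<1$ one can find in polynomial time integers $q,v_1,\dots,v_t$ with
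\begin{equation}\label{lll}
1\le q\le2^{t^2}\epsilon^{-t},\qquad|q\alpha_l-v_l|\le\epsilon,\quad l=1,\dots,t .
\end{equation}

\begin{lemma}\label{gauge}
Let $w$ be a vector which consists of $w_0=\log2=1$ and fewer than $m$ further logarithms of known positive numbers. There are a finite set $W=-W\subset\R$ of forms and an odd, strictly increasing map $\phi:W\to\Z$ with the following properties.
\begin{enumerate}
\item[(a)] $W$ contains $e^Tw$ for every integral vector $e$ with $\|e\|_1\le3m$.
\item[(b)] For $t\le n$ and $\omega_1,\dots,\omega_t\in W$ the sums $\sum\omega_l$ and $\sum\phi(\omega_l)$ have the same sign.
\item[(c)] The number $\Phi=\max\phi(W)$ has $n^{O(1)}$ binary digits.
\item[(d)] With $n^{O(1)}$ operations we can compute $\Phi$, the least $\omega\in W$ which is not smaller than a given form, and the least $\omega\in W$ for which $\phi(\omega)$ is not smaller than a given integer, or find that there is no such $\omega$.
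\end{enumerate}
\end{lemma}
Proof. Let $N=3nm+2$, $K=2^{m^2}(2N)^m$ and $w^1=w$. Suppose that $w^j\ne0$ is a vector of forms, and let $\rho=\|w^j\|_\infty$. By bisection we find rationals $\alpha_l$ within $1/(2NK)$ of $w^j_l/\rho$. Then (\ref{lll}) with $\epsilon=1/(2N)$ gives an integer $1\le q_j\le K$ and an integral vector $v^j$ with
$$
\|q_jw^j/\rho-v^j\|_\infty\le1/N .
$$
In particular $\|v^j\|_\infty=q_j$. We put $\lambda_j=\rho/q_j$ and $w^{j+1}=w^j-\lambda_jv^j$. This vector vanishes in all coordinates where $w^j$ is $0$ or $\pm\rho$. So after $J\le m$ rounds we have
\begin{equation}\label{ft}
w=\sum_{j=1}^J\lambda_jv^j,\qquad\lambda_j>0,\qquad q_{j+1}\lambda_{j+1}\le\lambda_j/N .
\end{equation}
The coordinates of $q_1\cdots q_jw^{j+1}$ are integral combinations of the $w_l$ with coefficients of absolute value at most $(2K)^j$. Hence all quantities are forms.

Let $W$ be the set of all sums $\sum_js_j\lambda_j$ with integers $|s_j|\le3mq_j$. Then (a) follows from (\ref{ft}). A sum of at most $n$ elements of $W$ has coefficients $|s_j|\le3nmq_j$, and by (\ref{ft})
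$$
\sum_{l>j}3nm\,q_l\lambda_l\le\frac{3nm}{N-1}\,\lambda_j<\lambda_j .
$$
So its sign is that of the first nonzero $s_j$. In particular the elements of $W$ have unique coefficients and are ordered lexicographically.

We define $\phi(\sum_js_j\lambda_j)=\sum_js_j\hat\lambda_j$, where $\hat\lambda_J=1$ and $\hat\lambda_j=Nq_{j+1}\hat\lambda_{j+1}$. These integers satisfy the inequalities in (\ref{ft}) as well, so the same rule of signs holds for them. This shows that $\phi$ is strictly increasing and proves (b). Property (c) follows from $\hat\lambda_j\le(NK)^m$. Finally $\log|W|=n^{O(1)}$, so (d) follows by bisection in the lexicographic order. \qed

Property (b) allows us to pass between the two scales in both directions.

\begin{lemma}\label{transfer}
Consider a finite system of inequalities $\zeta_i-\zeta_j\le\omega$ with $i,j\in I$, $i\neq j$, and $\omega\in W$. It is solvable if and only if the system with the right sides $\phi(\omega)$ is solvable. In this case the second system has an integral solution in $[-n\Phi,0]^n$. If there are at most $n^2$ inequalities, then a solution of the first system by forms can be found with $n^{O(1)}$ operations.
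\end{lemma}
Proof. Regard each inequality as an arc from $i$ to $j$ whose length is the right side. A system of this type is solvable if and only if no simple directed cycle has negative length. Such a cycle has at most $n$ arcs, so by Lemma \ref{gauge} (b) the condition is the same for both systems. If it holds, we may take for $\zeta_i$ the least length of a path starting at $i$, the empty path included. These lengths are found by the {\sc Bellman--Ford} algorithm, which only adds and compares. \qed

We further need Lemma \ref{relaxlem} with elementary vectors and for rescalings which are given by forms. This is a matter of linear algebra, and we give the proof in the next section.

\begin{lemma}\label{elem}
Let $\zeta$ be a vector of $n$ forms and $i\in I$. With $n^{O(1)}$ operations we can find a vector $g$ with $g_i=1$ of one of the following two types.
\begin{enumerate}
\item[(A)] $g$ is elementary in $V$, and $g_j\ge-2^{\zeta_j-\zeta_i}/(4n)$ for all $j$.
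\item[(B)] $g$ is elementary in $V^\perp$, and $g_j\ge-2^{\zeta_i-\zeta_j}/(4n)$ for all $j$.
\end{enumerate}
\end{lemma}

We can now state the algorithm for F'.

\begin{algo}\label{strong}
\mbox{}

Main loop:
\begin{enumerate}
\item Let $w$ consist of the single entry $w_0=1$.
\item Construct $W$ and $\phi$ for $w$ by Lemma \ref{gauge}. Let $h$ be the least integer with $2^h>n\Phi$.
\item Run the search of height $h$, answering its questions by the following procedure. Return its result.
\end{enumerate}

Answer to the question $z\in\Z^n$:
\begin{enumerate}
\item For $i\ne j$ let $\omega_{ij}$ be the least $\omega\in W$ with $\phi(\omega)\ge z_i-z_j$. Find forms $\zeta_1,\dots,\zeta_n$ with $\zeta_i-\zeta_j\le\omega_{ij}$ for all pairs for which $\omega_{ij}$ exists.
\item For each $i\in I$ find a vector $g^i$ by Lemma \ref{elem}.
\item For all $i,j$ with $g^i_j<0$ find $\tau_{ij}\in W$ such that
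\begin{equation}\label{round}
\log(n|g^i_j|)\le\tau_{ij}\le\log(n|g^i_j|)+1 .
\end{equation}
If this fails for some pair, append $\log|g^i_j|$ for one such pair to $w$, abandon the search and go to step 2 of the main loop.
\item Answer $P=\{i\mid g^i\text{ is of type (A)}\}$.
\end{enumerate}
\end{algo}

\begin{satz}\label{main}
For every real matrix $M$ Algorithm \ref{strong} returns $S(V)$ after $n^{O(\log n)}$ operations. Hence the linear feasibility problem and the linear optimization problem with $n$ constraints, $d\le n$ variables and arbitrary real data can be solved deterministically with $n^{O(\log n)}$ operations.
\end{satz}
Proof. The system in step 1 of an answer is solvable by Lemma \ref{transfer}, since $z$ solves the system with the right sides $\phi(\omega_{ij})$. For $\omega\in W$ and $i\ne j$ we then have
\begin{equation}\label{order}
\omega<\zeta_i-\zeta_j\quad\Longrightarrow\quad\phi(\omega)\le z_i-z_j-1 .
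\end{equation}
Indeed, $\phi(\omega)\ge z_i-z_j$ would give $\omega\ge\omega_{ij}\ge\zeta_i-\zeta_j$.

{\em The number of operations.} Suppose that $\log|g^i_j|$ is within distance $m$ of a combination $\beta$ of the present entries $w_1,w_2,\dots$ with coefficients $0,\pm1$. The integer $t=\lceil\log(n|g^i_j|)-\beta\rceil$ satisfies $|t|\le2m$. By Lemma \ref{gauge} (a) we have $\beta+tw_0\in W$, and this element satisfies (\ref{round}). Thus every entry which is appended has distance greater than $m$ from all such combinations of its predecessors. By Lemma \ref{scales} fewer than $m$ entries are appended, so there are at most $m$ searches.

Each search has height $h=n^{O(1)}$, and each answer takes $n^{O(1)}$ operations. By Proposition \ref{search} the total is $n^{O(1)}(h+p)^p=n^{O(\log n)}$.

{\em Correctness.} We consider the last search, which is not abandoned. Suppose that $S(V)\ne\emptyset$, and let $u\in V_+$ have support $S(V)$. We construct a profile which is primal for this run.

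Take any question $z$ of the run, its answer $P$, and any $i\in S(V)\setminus P$. Then $g^i\in V^\perp$, so $0<u_i=-\sum_{j\ne i}g^i_ju_j$. Hence there is a $j\in S(V)$ with $g^i_j<0$ and $u_i\le n|g^i_j|u_j$. By (\ref{round}),
\begin{equation}\label{arc}
\log u_i-\log u_j\le\tau_{ij}.
\end{equation}
On the other hand (B) and (\ref{round}) give $\tau_{ij}\le\zeta_i-\zeta_j-1$. So (\ref{order}) shows
\begin{equation}\label{arc2}
\phi(\tau_{ij})\le z_i-z_j-1 .
\end{equation}
The inequalities (\ref{arc}), one for every question and every $i\in S(V)\setminus P$, form a solvable system of the type in Lemma \ref{transfer}. Therefore there are integers $x_i\in[-n\Phi,0]$, $i\in S(V)$, which satisfy all the corresponding inequalities $x_i-x_j\le\phi(\tau_{ij})$. We put $x_i=-\infty$ for $i\notin S(V)$.

For every question $z$ and every $i\notin P$ we now have either $x_i=-\infty$ or, by (\ref{arc2}), $x_i-z_i\le x_j-z_j-1$ for some $j$. In both cases $i\notin T(x-z,1)$. So $x$ is primal. Its finite coordinates differ by at most $n\Phi<2^h$, and by Proposition \ref{search} the set returned contains $S(V)$.

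If $S(V^\perp)\ne\emptyset$, we argue in the same way with $v\in(V^\perp)_+$ of maximal support and $i\in S(V^\perp)\cap P$. Now $g^i$ is of type (A), and we find $j\in S(V^\perp)$ with
$$
\log v_i-\log v_j\le\tau_{ij},\qquad\phi(\tau_{ij})\le z_j-z_i-1 .
$$
Lemma \ref{transfer} gives a profile $y$ with coordinates in $[-n\Phi,0]$ on $S(V^\perp)$ and $-\infty$ elsewhere, such that $y_i+z_i\le y_j+z_j-1$ in all these cases. So $y$ is dual, and the set returned is disjoint from $S(V^\perp)$. By (\ref{tucker}) it equals $S(V)$. The last assertion follows from Proposition \ref{reduce}. \qed

We add three remarks.
\begin{enumerate}
\item If $n$ is large compared with $d$, the theorem may be combined with the randomized reduction of {\sc Clarkson} \cite{Cl}. In expectation this needs $O(d^2\log n)$ problems with $O(d^2)$ constraints and $O(d^2n+d^4\sqrt n\log n)$ further operations. We obtain an expected number of $O(d^2n)+d^{O(\log d)}$ operations, in place of $O(d^2n)+2^{O(\sqrt{d\log d})}$.
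\item The last set $W$ need not approximate the logarithms of all minor ratios of $M$, and we never test whether it does. The proof uses only the ratios which occur in the last search. This is why Definition \ref{profile} refers to a single run.
\item The only factor in the bound which is not polynomial is the binomial coefficient in Proposition \ref{search}. A method which achieves the separation stated there in time $(n+h)^{O(1)}$ would, by the proof above, solve {\sc Smale}'s problem.
\end{enumerate}

\section{Implementation of the algorithms}
We first prove Lemma \ref{elem}. We cannot simply apply Algorithm \ref{relax} to $V_\zeta$, since the numbers $2^{\zeta_j}$ involve roots. However, those quotients of these numbers which matter can be read off approximately from a simplex tableau.

We use a standard fact, see \cite{R}. Every vector $c$ of a subspace of $\R^n$ is a sum of at most $n$ elementary vectors, whose nonzero coordinates have the same signs as the corresponding coordinates of $c$. Such a decomposition can be found with $n^{O(1)}$ operations by the elimination used in the proof of {\sc Carath\'eodory}'s theorem.
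\medskip

\noindent Proof of Lemma \ref{elem}. We may assume $\zeta_i=0$. Let $\eta=1/(8n^2)$ and $\epsilon=\eta^3/(24n)$.

We apply Gauss--Jordan elimination to $M$, one row after the other. In the current row $(t_1,\dots,t_n)$ we choose as pivot an entry with maximal $|t_j|2^{-\zeta_j}$. This only requires comparisons of forms. We obtain a set $B$ of pivot columns and numbers $t_{lj}$, $l\in B$, $j\notin B$, with
$$
V=\Bigl\{u\Bigm|u_j=\sum_{l\in B}t_{lj}u_l,\ j\notin B\Bigr\},\qquad
V^\perp=\Bigl\{v\Bigm|v_l=-\sum_{j\notin B}t_{lj}v_j,\ l\in B\Bigr\}.
$$
The corresponding tableau of $V_\zeta$ has the entries $\tilde t_{lj}=t_{lj}2^{\zeta_l-\zeta_j}$. In the rescaled matrix each normalized pivot row has entries of absolute value at most 1. So a pivot step at most doubles the largest entry of an earlier pivot row, and $|\tilde t_{lj}|\le2^n$.

Join $l\in B$ and $j\notin B$ by an edge if $|\tilde t_{lj}|\ge\epsilon$, and let $C$ be the component of $i$ in this graph. For each edge we find by bisection a rational approximation of $|\tilde t_{lj}|$ with relative error at most $1/(4n)$. Division by $|t_{lj}|$ gives an equally good approximation of $2^{\zeta_l-\zeta_j}$. Multiplying along a spanning tree of $C$ we obtain numbers $s_j$, $j\in C$, with
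$$
s_i=1,\qquad\tfrac12\le s_j2^{-\zeta_j}\le2 .
$$
Let $U\subset\R^C$ be defined by the equations $u_j=\sum_{l\in B\cap C}t_{lj}u_l$, $j\in C\setminus B$. We apply Algorithm \ref{relax} to $\{(u_j/s_j)_{j\in C}\mid u\in U\}$ and the index $i$. Then we undo the scaling and normalize the $i$--th coordinate. By Lemma \ref{relaxlem} this gives a vector $c$ with $c_i=1$ and
\begin{equation}\label{local}
c_j2^{\theta\zeta_j}\ge-2\eta,\qquad|c_j|2^{\theta\zeta_j}\le48\eta^{-2},\qquad j\in C,
\end{equation}
where either $c\in U$ and $\theta=-1$, or $c\in U^\perp$ and $\theta=1$.

In the first case we extend $c$ to a vector of $V$ by setting $c_l=0$ for $l\in B\setminus C$. In the second case we extend it to a vector of $V^\perp$ by setting $c_j=0$ for $j\notin B\cup C$. The remaining coordinates are given by the tableau. All its rescaled entries between $C$ and $I\setminus C$ are smaller than $\epsilon$ in absolute value. So
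$$
|c_j|2^{\theta\zeta_j}\le48n\epsilon\eta^{-2}=2\eta,\qquad j\notin C,
$$
and the first inequality of (\ref{local}) holds for all $j\in I$.

Finally we decompose $c$ into elementary vectors. One summand has $i$--th coordinate at least $1/n$, and none of its coordinates exceeds that of $c$ in absolute value. Dividing it by its $i$--th coordinate we get $g$ with $g_j2^{\theta\zeta_j}\ge-2n\eta=-1/(4n)$. \qed

We turn to the size of the numbers. The repeated squaring in Algorithm \ref{strong} may lengthen them by a factor $2^{n^{O(1)}}$. This does no harm, as we need that algorithm only if the input is itself of such a length.

\begin{satz}\label{bits}
Consider instances of F with integral data of size $L$.
\begin{enumerate}
\item[(a)] They can be solved with $n^{O(\log n)}$ operations in space polynomial in $L$.
\item[(b)] For every fixed $\epsilon>0$ they can be solved with $n^{O(1)}L^\epsilon$ operations in space polynomial in $L$. Here the exponent of $n$ depends on $\epsilon$.
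\end{enumerate}
\end{satz}
Proof. The matrices $M$ in Proposition \ref{reduce} are integral and of size $O(L)$. Let $\Delta$ be the product of the $\ell_1$--norms of the rows of $M$. Then $\log\Delta=O(L)$, and $\Delta$ bounds all $k\times k$ minors. The extreme rays of $V_+$ and $(V^\perp)_+$ are spanned by elementary vectors, hence by integral vectors with coordinates at most $\Delta$. A sum of at most $n$ of them has maximal support. So $\sigma(V)\le n\Delta$.

Let $h$ be the least integer with $2^{2^h}>n\Delta$. It is found by repeated squaring, and $2^h=O(L)$. Consider the algorithm of Theorem \ref{weak} for this $h$. Its scaling factors have $O(L)$ digits. The projection $\Pi$ is computed by Gaussian elimination, which can be done with numbers of polynomial size (\cite{GLS}, Section 1.4), and Algorithm \ref{relax} then adds polynomially many fixed vectors. The recursion has depth at most $h+p$. Thus the space is polynomial.

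For $\delta=2^{\epsilon/2}-1$ the binomial theorem gives
$$
\binom{h+p}{p}\le(1+\delta)^h(1+1/\delta)^p=2^{\epsilon h/2}\,n^{O(1)} .
$$
Together with Theorem \ref{weak} this proves (b).

In Algorithm \ref{strong} every answer is computed with $n^{O(1)}$ operations from $M$, from the minor ratios which define $w$, and from integers of $n^{O(1)}$ digits. Each of the fewer than $m$ minor ratios arose in an earlier answer. So every number which occurs is obtained from $M$ and such integers by $n^{O(1)}$ operations. Up to an additive constant, one operation at most doubles the length of numerators and denominators. Hence there is an absolute integer constant $\kappa$ such that all numbers have at most $2^{n^\kappa}\log(2\Delta)$ digits. Only $n^{O(1)}$ of them are stored at any time.

By at most $n^\kappa$ squarings we decide whether $h\le n^\kappa$. If so, we use the algorithm of Theorem \ref{weak}, which then needs $n^{O(\log n)}$ operations. If not, then $2^{n^\kappa}\le\log(n\Delta)=O(L)$. In this case we use Algorithm \ref{strong}, whose numbers now have $O(L^2)$ digits. This proves (a). \qed

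The constants in Algorithm \ref{sep} were chosen to keep the proof short. They lead to very large exponents, and we make no claim about the practical value of the algorithms.

\begin{thebibliography}{99}
\bibitem{AGG} M. Akian, S. Gaubert, A. Guterman, Tropical polyhedra are equivalent to mean payoff games, Internat. J. Algebra Comput. 22 (2012).
\bibitem{ABGJ} X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig, Combinatorial simplex algorithms can solve mean payoff games, SIAM J. Optim. 24 (2014), 2096--2117.
\bibitem{B} U. Betke, Relaxation, new combinatorial and polynomial algorithms for the linear feasibility problem, Discrete Comput. Geom. 32 (2004), 317--338; arXiv:math/0206125.
\bibitem{Cha} T. M. Chan, Improved deterministic algorithms for linear programming in low dimensions, ACM Trans. Algorithms 14 (2018).
\bibitem{Chu} S. Chubanov, A polynomial projection algorithm for linear feasibility problems, Math. Program. 153 (2015), 687--713.
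\bibitem{Cl} K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, J. ACM 42 (1995), 488--499.
\bibitem{DHNV} D. Dadush, S. Huiberts, B. Natura, L. A. V\'egh, A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix, arXiv:1912.06252.
\bibitem{DKNOV} D. Dadush, Z. K. Koh, B. Natura, N. Olver, L. A. V\'egh, Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time, arXiv:2610.26073.
\bibitem{DVZ} D. Dadush, L. A. V\'egh, G. Zambelli, Rescaling algorithms for linear conic feasibility, arXiv:1611.06427.
\bibitem{DM} Y. Disser, N. Mosis, Wolfe's minimum-norm-point method generalizes the simplex method, arXiv:2611.12680.
\bibitem{DV} J. Dunagan, S. Vempala, A simple polynomial-time rescaling algorithm for solving linear programs, Math. Program. 114 (2008), 101--114.
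\bibitem{FT} A. Frank, \'E. Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization, Combinatorica 7 (1987), 49--65.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.
\bibitem{HZ} T. D. Hansen, U. Zwick, An improved version of the Random-Facet pivoting rule for the simplex algorithm, Proc. STOC 2015, 209--218.
\bibitem{K} G. Kalai, A subexponential randomized simplex algorithm, Proc. STOC 1992, 475--482.
\bibitem{LLL} A. K. Lenstra, H. W. Lenstra, L. Lov\'asz, Factoring polynomials with rational coefficients, Math. Ann. 261 (1982), 515--534.
\bibitem{MDP} Markov decision processes have exponential straight line complexity, preprint, arXiv:2612.34243.
\bibitem{MSW} J. Matou\v{s}ek, M. Sharir, E. Welzl, A subexponential bound for linear programming, Algorithmica 16 (1996), 498--516.
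\bibitem{O} OpenAI, Deterministic quasi-polynomial-time mean-payoff games, preprint, 2026 (cited from memory).
\bibitem{P} P. Parys, Parity games: Zielonka's algorithm in quasi-polynomial time, Proc. MFCS 2019.
\bibitem{R} R. T. Rockafellar, The elementary vectors of a subspace of $R^N$, in: Combinatorial Mathematics and its Applications, Univ. of North Carolina Press, 1969, 104--127.
\bibitem{S} S. Smale, Mathematical problems for the next century, Math. Intelligencer 20 (1998), 7--15.
\bibitem{T} \'E. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs, Oper. Res. 34 (1986), 250--256.
\bibitem{Tu} A. W. Tucker, Dual systems of homogeneous linear relations, in: Linear Inequalities and Related Systems, Princeton Univ. Press, 1956, 3--18.
\bibitem{VY} S. A. Vavasis, Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, Math. Program. 74 (1996), 79--120.
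\end{thebibliography}
\end{document}
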